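# ON EXACT ONE-SHOT DATA COLLECTION WITHOUT LEAKAGE: A CHARACTERIZATION BY FINITE SKETCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple matrix-masking aims to collect exact statistics from participants who report only once, while no server learns more than the published result. This paper determines the statistics for which any procedure can meet that aim. We keep the idealizations of matrix masking: messages are real numbers of unlimited precision, all parties follow the protocol, and the participants may share a key that they do not disclose. For a statistic with finitely many values, collection without error or leakage is possible if and only if the statistic has bounded public-coin randomized communication cost. We give corresponding criteria for real-valued statistics, and for randomized releases when the collector only listens and the other servers learn nothing. Two non-colluding servers achieve whatever any number can, and strictly more than one. For a yes/no statistic on countable record spaces, the least possible sum of error and leakage is either $0$ or exactly $1/2$. The main step converts estimates that are only approximately correct, and only with high probability, into exact secret shares. The results concern possibility, not efficiency.

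*Key words and phrases:* data collection, matrix masking, perfect privacy, communication complexity.

## 1. Introduction

A study can often be analyzed without anyone holding its raw data. If $X$ is the data matrix and $A$ is a random orthogonal matrix, then $AX$ retains the sufficient statistics $X^TX$ of linear models [Ting et al., 2008]. Triple matrix-masking (TM²) collects $AX$ by dividing the work between a masking service provider and a data collector [Wu et al., 2017]. Ding, Miao and Wu [2020] formulated its privacy goal, *strong collection obfuscation*: what a party sees during collection should add nothing to the published result. They also stressed that the results are exact, and that participants may leave after sending one message. Their analysis treats one procedure and one statistic. We ask which statistics can be collected under these three requirements, by any procedure.

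If each record has finitely many possible values, every statistic can be collected [Feige et al., 1994, Ishai and Kushilevitz, 1997]. Real measurements, unbounded counts and lists of unbounded length are different. Rounding or hashing them gives up exactness, and an approximation can reveal more than the exact answer [Feigenbaum et al., 2006]. Schemes that compute directly on real shares typically accept some leakage [Tjell and Wisniewski, 2021, Hu and Cadambe, 2026].

The closest earlier work is by Chor, Geréb-Graus and Kushilevitz [1995]. For interactive protocols with finite messages, they proved that a Boolean function on a countable domain is private against single parties exactly when its deterministic communication cost is bounded. Real messages escape such restrictions, since they permit perfect secret sharing over infinite domains [Chor and Kushilevitz, 1993]. Communication cost also obstructs computationally secure protocols that hide input lengths [Lindell et al., 2013]. We know of no earlier characterization for one-shot collection with real messages.

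Our answer uses *sketches*, which are randomized summaries of bounded size that need not be private. For finite-valued statistics, we show that bounded *randomized* communication cost is necessary and sufficient. The class of such problems is much larger than its deterministic counterpart [Hambardzumyan et al., 2023, Harms et al., 2022]. Sufficiency is the harder direction. Each sketch may err, with a probability that depends on the private data, yet the procedure must have no error and must reveal nothing about those probabilities.

Section 2 describes the model and our procedure. Section 3 gives the characterizations, the threshold $1/2$, and the effect of collusion. Section 4 discusses their scope. Examples and the longer proofs are in the appendices.

## 2. One-Shot Collection and a Two-Server Procedure

Participant $i$ holds a record $x_i\in\mathcal X_i$, for $i=1,\dots,n$. The data set $x=(x_1,\dots,x_n)$ lies in a given set $D\subseteq\prod_i\mathcal X_i$. A *release* is a family $(M_x)_{x\in D}$ of probability laws on a space $\mathcal Y$. A *statistic* $f:D\to\mathcal Y$ is the case in which $M_x$ is the point mass at $f(x)$. Record, message, randomness and output spaces are standard Borel. All maps and kernels used by procedures and sketches are Borel.

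There are $K\ge1$ servers. Server $K$ is the *collector* and the others are *providers*. A *procedure* starts with a setup that gives every party a random variable. These variables may have any joint law that does not depend on $x$. Participant $i$ uses its record and its setup variable $R_i$ to compute one message for each server, and then leaves. The servers communicate over private channels for finitely or countably many rounds. The *view* $V_j$ of server $j$ consists of its setup variable and everything it receives. The output $Y$ is a function of $V_K$.

Each message can be written as one real number, or as an element of $\mathbb B=\{0,1\}^{\mathbb N}$. We write $\oplus$ for bitwise addition modulo two. Our main procedure works for every $K\ge2$ and needs no trusted setup.

**Step 1.** Each server draws a uniform element of $\mathbb B$ and sends it to all participants. The $\oplus$-sum of these elements is their key.

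**Step 2.** Each participant sends one message to each server. From its $n$ messages, server $j$ learns a stream $W^j=(W^j_1,W^j_2,\dots)$, with $W_k^j\in\{0,1\}^k$, and nothing else.

**Step 3.** Each server takes the bitwise limit $U^j\in\mathbb B$ of its stream. The providers send their limits to the collector.

**Step 4.** The collector forms $Z=U^1\oplus\dots\oplus U^K$ and decodes the output from $Z$.

### 2.1. Plan of the Privacy Analysis.

The analysis has two stages. First we show that a server whose view has a known law can be imitated, with small error, by reading finitely many bits. This turns a private procedure into a sketch.

Second, we build the streams of Step 2 from sketches. Fresh random shares of better and better estimates would be private, but would not converge. Shares that change only when the estimate changes would converge, but the frequency of the changes would leak. We need streams that converge to the correct sum while each has exactly the same law for all data sets.

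## 3. Theoretical Analysis of One-Shot Collection

### 3.1. Notation, Definitions and Preliminary Results.

A *cylinder* is an event determined by finitely many bits. We use two privacy requirements.

**Definition 3.1.** A procedure is *strong obfuscating* for a statistic $f$ if there are kernels $S_1,\dots,S_K$ such that, for every $x\in D$, $Y=f(x)$ almost surely and each $V_j$ has law $S_j(f(x))$.

This is a prior-free form of the goal of Ding et al. [2020]. Under any prior, a server's posterior given its view and $f(x)$ equals the posterior given $f(x)$ alone.

**Definition 3.2.** A procedure is *blind* for a release $(M_x)$ if the collector sends nothing after the setup and, for every $x\in D$:

1. $Y$ has law $M_x$;
2. each provider's view has a law that does not depend on $x$;
3. the conditional law of $V_K$ given $Y$ is given by a kernel that does not depend on $x$.

For a statistic, a blind procedure is strong obfuscating.

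**Definition 3.3.** A *sketch* is a family of random variables
$$F_x=d\big(s_0(\omega),s_1(x_1,\omega),\dots,s_n(x_n,\omega)\big),$$
where the law of $\omega$ does not depend on $x$ and each $s_i$ has a fixed finite range. A function $g:D\to\mathbb R$ is *sketchable* if, for each $\epsilon>0$, some sketch satisfies $\sup_{x\in D}E|F_x-g(x)|\le\epsilon$. It has an *unbiased sketch* if some sketch satisfies $EF_x=g(x)$ throughout $D$.

Any function of finitely many sketches is a sketch.

**Lemma 3.4.** *The functions with unbiased sketches form an algebra containing every bounded Borel function of one record. Its uniform closure is the set of sketchable functions. If $g$ maps $D$ into a compact set $\Theta\subset\mathbb R^{\mathbb N}$ and has sketchable components, then $\phi\circ g$ is sketchable for every continuous $\phi:\Theta\to\mathbb R$.*

*Proof.* Sums and products of independent sketches give the algebra property. If $0\le a\le1$ and $\omega$ is uniform on $[0,1]$, then $1\{\omega\le a(x_i)\}$ has mean $a(x_i)$. We always have $|EF_x-g(x)|\le E|F_x-g(x)|$. Conversely, if $|EF_x-g(x)|\le\epsilon$ and $|F|\le C$, the average of $N$ independent copies has mean error at most $\epsilon+C/\sqrt N$. The last statement follows from the Stone–Weierstrass theorem. □

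The next lemma is the known result on private simultaneous messages [Feige et al., 1994, Ishai and Kushilevitz, 1997].

**Lemma 3.5.** *For any sketch, participants who share $\omega$ and an independent key can each send one finite message so that the messages determine $F_x$, and their conditional law given $(x,\omega)$ depends only on $F_x$.*

*Proof.* Include $s_0$ in $s_1$, and fix a prime $q>n$. For each possible tuple $t=(t_1,\dots,t_n)$, the key independently supplies a uniform nonzero $a_t\in\mathbb F_q$ and uniform $b_{t,1},\dots,b_{t,n}$ with sum zero. Participant $i$ sends $a_t1\{s_i\ne t_i\}+b_{t,i}$. The tuples are grouped by $d(t)$ and listed in a secret uniformly random order within each group.

The $n$ numbers for $t$ are uniform given their sum. That sum is zero if $t=s$, and is uniform nonzero otherwise. The zero occupies a uniform position in the group $d(s)$. □

We call this *delivering* the sketch. If countably many sketches are delivered with independent keys, the messages are conditionally independent given $(x,\omega)$. Thus the messages to any set of servers can be simulated from the values delivered to that set.

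### 3.2. Restrictions Imposed by Privacy.

Write each view as a countable collection of bits. *Round zero* consists of the setup and the participants' messages.

**Lemma 3.6.** *Fix a procedure, finite measures $Q_j$ on its view spaces, and $\eta>0$. Let $T$ be a function of finitely many received bits, or a finite-valued Borel function of $V_K$. There are a sketch $F$ and Borel sets $B_j$ with $Q_j(B_j)\le\eta$ such that, for every $x$,*
$$F_x=T\quad\text{whenever } V_j\notin B_j\text{ for all }j. \tag{3.1}$$
*The sketch is a function of finitely many round-zero bits. The tuple $(F,B_1,\dots,B_K)$ can be taken from a countable list that does not depend on the $Q_j$.*

*If $T$ uses finitely many bits received by round $t$, then $B_j$ depends only on bits received before round $t$, and is empty if server $j$ sends nothing after the setup.*

*Proof.* We use induction on the round. A round-zero bit is itself a sketch. A later bit is $\beta(V_j)$, where $j$ is its sender and $\beta$ is a Borel function of bits from earlier rounds.

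Cylinders approximate Borel sets under any finite measure. Hence there is a function $\beta'$ of finitely many of those earlier bits, say $m\ge1$, with $Q_j(\beta\ne\beta')\le\eta/2$. Put $\{\beta\ne\beta'\}$ into $B_j$. Apply the induction hypothesis to each of the $m$ bits with tolerance $\eta/(2m)$, take unions of the exceptional sets, and substitute the resulting sketches into $\beta'$.

Finitely many bits are handled by dividing the tolerance among them. A finite-valued function of $V_K$ is first approximated in the same way by a function of finitely many bits. Every choice made is described by finitely many bit names and truth tables, so the list is countable. □

### 3.3. Exact Collection from Approximate Sketches.

We first specify the law $\mu$ that each stream will have. Draw $U$ uniformly from $\mathbb B$. Independently for each $k$, let $W_k$ be the first $k$ bits of $U$ with probability $1-2^{-k}$, and a uniform element of $\{0,1\}^k$ otherwise. Let $\mu$ be the law of $W=(W_k)$. By the Borel–Cantelli lemma, the bitwise limit $\lim W$ exists almost surely and equals $U$.

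**Theorem 3.7.** *For each $K\ge2$ there are constants $\epsilon_k>0$ with the following property. From any sketches $\hat p_k$ with values in $\mathbb R^{\{0,1\}^k}$, one can build sketches $W^j_k\in\{0,1\}^k$, for $j\le K$ and $k\ge1$, on common randomness. The construction up to level $k$ depends only on $\hat p_1,\dots,\hat p_k$.*

*Let $P$ be a law on $\mathbb B$, and let $p_k$ be the law of its first $k$ bits. At every $x$ for which $E\|\hat p_k-p_k\|_1\le\epsilon_k$ for all $k$:*

1. *$Z=\lim W^1\oplus\dots\oplus\lim W^K$ has law exactly $P$;*
2. *any $K-1$ of the streams are independent with law $\mu$, and are jointly independent of $Z$.*

The proof is in Appendix B. Together with Lemma 3.6, it identifies all releases with a blind procedure.

**Theorem 3.8.** *For a release $(M_x)$, the following are equivalent.*

*(a) It has a blind procedure with some number of servers.*

*(b) There are a kernel $S$ from $\mathcal Y$ to $\mathbb B$ and a Borel map $\psi:\mathbb B\to\mathcal Y$ with the following property. When $Y\sim M_x$ and $Z\sim S(Y)$, we have $\psi(Z)=Y$ almost surely, and $x\mapsto\Pr(Z\in C)$ is sketchable for every cylinder $C$.*

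*(c) For every $K\ge2$, it has a blind procedure of the form in Steps 1–4.*

*In (c), one can also ensure that the providers' joint view has a law free of $x$, and that the joint view of any $K-1$ servers has a conditional law given $Y$ free of $x$.*

*Proof.* Clearly (c) implies (a). Given (a), take $Z=V_K$, let $S$ be the kernel in Definition 3.2, and let $\psi$ be the output map. Apply Lemma 3.6 to $T=1\{V_K\in C\}$, with $Q_j$ the fixed law of provider $j$'s view. The collector sends nothing, so $B_K$ is empty. Hence
$$|EF_x-\Pr(Z\in C)|\le K\eta\qquad\text{for all }x\in D.$$
Lemma 3.4 gives (b).

Given (b), let $P_x$ be the law of $Z$. Sketchability supplies estimates $\hat p_k$ with the accuracy required by Theorem 3.7 at every $x$. In Step 2, deliver each $W_k^j$ to server $j$, taking all the randomness from the key. In Step 4, output $Y=\psi(Z)$. Since $Z\sim P_x$, the pair $(Y,Z)$ has the joint law described in (b).

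Consider any $K-1$ servers. Their Step 1 strings are independent of the key. Their Step 2 messages can be simulated from their streams, which have a fixed law and are independent of $Z$. If these servers are the providers, they receive nothing else. If they include the collector, their only further information is the missing server's limit. This is the $\oplus$-sum of $Z$ and their own limits. Their view can therefore be simulated from $Z$, and $Z$ can be simulated from $Y$ using $S$. □

Given functions $\varphi_l:\mathcal Y\to[0,1]$, the *coin encoding* of $y$ is a sequence of independent bits in which each $\varphi_l(y)$ serves as the success probability infinitely often, on a fixed schedule. The strong law of large numbers recovers every $\varphi_l(y)$ from it.

**Corollary 3.9.** *Let $g:D\to\Theta$ be as in Lemma 3.4, and let $\theta\mapsto N_\theta$ be a weakly continuous map from $\Theta$ to laws on a Polish space $\mathcal Y$. Then $M_x=N_{g(x)}$ has a blind two-server procedure.*

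*Proof.* Use the coin encoding for continuous functions $\varphi_l$ that embed $\mathcal Y$ in $[0,1]^{\mathbb N}$. Each cylinder probability has the form $\int\phi\,dN_{g(x)}$ with $\phi$ bounded and continuous. It is sketchable by Lemma 3.4, so Theorem 3.8 applies. □

For statistics we can treat both definitions. Call $(g_l)$ *coordinates* of $f$ if $g_l=\varphi_l\circ f$ for Borel $\varphi_l:\mathcal Y\to[0,1]$, and $f$ is a Borel function of the sequence $(g_l)$.

Servers that may learn part of the result can use that part to choose later sketches. Accordingly, call the coordinates *sketchable in stages* if they can be divided into stages $0,1,2,\dots$, and there is one countable list of sketches, with the following property. For each $l$ and $m$, a Borel rule reads the values at $x$ of the coordinates in stages before that of $g_l$. It selects from the list a sketch whose mean absolute error for $g_l(x)$ is at most $1/m$.

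**Theorem 3.10.** *A statistic has*

*(i) a strong obfuscating procedure with one server if and only if it has coordinates with unbiased sketches;*

*(ii) a blind procedure if and only if it has sketchable coordinates;*

*(iii) a strong obfuscating procedure if and only if it has coordinates that are sketchable in stages.*

*In (ii) and (iii), two servers suffice. Some yes/no statistics on countable record spaces have a blind two-server procedure but no strong obfuscating procedure with one server.*

The equivalences are proved in Appendix C. The separation is Example A.3.

### 3.4. Procedures with Small Leakage.

Ding et al. [2020] also allow privacy to fail with a small probability. For finite-valued statistics, a total variation form of this relaxation admits nothing new. Define the *defect* of a procedure by
$$\sup_x\Pr(Y\ne f(x))+\sum_{j=1}^K\ \inf_{S_j}\ \sup_x\ d_{TV}\big(\text{law of }V_j,\ S_j(f(x))\big),$$
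where $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Here the collector may send messages.

A finite-valued statistic has *bounded randomized cost* if the participants can compute it, without privacy, by a public-coin protocol that uses a bounded number of bits and is correct with probability at least $2/3$ at every $x\in D$. Equivalently, some sketch equals $f(x)$ with that probability. Indeed, each participant can list the transcripts consistent with its record and the coins, and the lists intersect in the true transcript. By repetition and majority vote, $2/3$ can be replaced by any constant in $(1/2,1)$.

**Theorem 3.11.** *For a statistic with $\mathcal Y$ finite, the following are equivalent:*

*(a) it has bounded randomized cost;*

*(b) it has a blind two-server procedure;*

*(c) it has a strong obfuscating procedure;*

*(d) it has a procedure with defect less than $1/2$.*

*If $\mathcal Y=\{0,1\}$ and the record spaces are countable, the least defect is attained and equals either $0$ or $1/2$.*

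*Proof.* Under (a), the indicators $1\{f=y\}$ are sketchable coordinates, so Theorem 3.10(ii) gives (b). Clearly (b) implies (c), and (c) implies (d).

Under (d), choose kernels $S_j$ for which the sum defining the defect is some $\delta<1/2$. Apply Lemma 3.6 to $T=Y$ with $Q_j=\sum_yS_j(y)$. By (3.1),
$$\Pr(F_x\ne f(x))\le\Pr(Y\ne f(x))+\sum_j\Pr(V_j\in B_j)\le\delta+K\eta.$$
Taking $\eta$ small proves (a).

For the last statement, it suffices to construct a procedure with defect at most $1/2$ for every such $f$. We use one server. The key contains a fair bit $r$, which is sent to the server. For each $z\in D$ with $f(z)\ne r$, it also contains an independent block of uniform numbers $u_{z,1},\dots,u_{z,n}\in\mathbb R/\mathbb Z$ with sum zero. Participant $i$ sends $u_{z,i}$ if $x_i=z_i$, and a fresh uniform number otherwise. The server outputs $1-r$ if some received block sums to zero, and $r$ otherwise.

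If $r\ne f(x)$, the block $z=x$ sums to zero. If $r=f(x)$, all received numbers are independent and uniform, so almost surely none of the countably many blocks sums to zero. The output is therefore almost surely correct. The second case has probability $1/2$, and in it the law of the view depends only on $f(x)$. □

### 3.5. Collusion.

Theorem 3.8 protects against any $K-1$ servers acting together. As in TM², however, a participant who discloses the key can break privacy. For finite-valued statistics this weakness is unavoidable, unless the problem is finite to begin with.

**Proposition 3.12.** *Let $D=\prod_i\mathcal X_i$ and let $\mathcal Y$ be finite. Suppose $f$ has a strong obfuscating procedure in which, for all $i$ and $j$, the law of $(R_i,V_j)$ depends on $x$ only through $(x_i,f(x))$. Then each $\mathcal X_i$ has a finite partition such that $f(x)$ depends only on the cells containing the records.*

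The proof is in Appendix D. Conversely, a function of finitely many cell labels can be computed privately against any participants together with a minority of the servers [Ben-Or et al., 1988].

## 4. Discussions and Conclusions

In the setting studied here, exact collection without leakage is governed by approximation without privacy. This explains what is gained by splitting trust. One server requires unbiased sketches. With two, arbitrarily accurate sketches are enough. Further servers give more protection against collusion but no new statistics.

For data analysis, the criterion admits the masked data set $AX$ for unbounded data. It also admits every continuous estimator on compact record spaces, and exact sampling from every weakly continuous synthetic data mechanism on such spaces. It excludes releasing only which of two unbounded counts is larger. These guarantees concern the collection process, and do not limit what the published result itself discloses.

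Our procedure uses infinite precision and very large numbers of repeated sketches. Finding economical versions for particular statistics remains open. So does a characterization of randomized releases when the servers may act on parts of the output.

## References

M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, pages 1–10, 1988.

B. Chor, M. Geréb-Graus, and E. Kushilevitz. Private computations over the integers. *SIAM Journal on Computing*, 24(2):376–386, 1995.

B. Chor and E. Kushilevitz. Secret sharing over infinite domains. *Journal of Cryptology*, 6(2):87–95, 1993.

A. A. Ding, G. Miao, and S. S. Wu. On the privacy and utility properties of triple matrix-masking. *Journal of Privacy and Confidentiality*, 10(2), 2020.

U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, pages 554–563, 1994.

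J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. J. Strauss, and R. N. Wright. Secure multiparty computation of approximations. *ACM Transactions on Algorithms*, 2(3):435–472, 2006.

L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253:555–616, 2023.

N. Harms, S. Wild, and V. Zamaraev. Randomized communication and implicit graph representations. In *STOC*, 2022.

H. Hu and V. R. Cadambe. Differentially private secure multiplication: Beyond two multiplicands. arXiv:2603.08944, 2026.

Y. Ishai and E. Kushilevitz. Private simultaneous messages protocols with applications. In *ISTCS*, pages 174–183, 1997.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

Y. Lindell, K. Nissim, and C. Orlandi. Hiding the input-size in secure two-party computation. In *ASIACRYPT*, pages 421–440, 2013.

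D. Ting, S. E. Fienberg, and M. Trottini. Random orthogonal matrix masking methodology for microdata release. *International Journal of Information and Computer Security*, 2(1):86–105, 2008.

K. Tjell and R. Wisniewski. Privacy in distributed computations based on real number secret sharing. arXiv:2107.00911, 2021.

S. S. Wu, S. Chen, D. L. Burr, and L. Zhang. A new data collection technique for preserving privacy. *Journal of Privacy and Confidentiality*, 7(3):99–129, 2017.

## Appendix A. Examples and Counter Examples

**Example A.1 (Masked data).** Let the records be arbitrary rows in $\mathbb R^p$, and let $G=X^TX$. Each entry $G_{ab}$ is a sum of terms involving one record each. The addition formulas and Lemma 3.4 give an unbiased sketch for $\sin(G_{ab}/m)$. Since $G_{ab}=\lim_m m\sin(G_{ab}/m)$, Theorem 3.10(i) applies to $G$. The collector can then choose an $n\times p$ matrix $X'$ with $X'^TX'=G$ and multiply it by a uniform orthogonal matrix. The result has exactly the law of $AX$.

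**Example A.2 (Continuous and kernel methods).** For records in compact subsets of $\mathbb R^p$, Corollary 3.9 applies with $g(x)=x$.

Now let the records lie in the unit ball of $\ell^2$. With independent standard normal $\xi_l$, the variables $L_i=\sum_lx_{il}\xi_l$ satisfy $EL_iL_j=\langle x_i,x_j\rangle$. They can be clipped and rounded with uniformly small mean square error, so the inner products are sketchable. Thus every release on a Polish space that depends weakly continuously on the matrix of inner products has a blind procedure. This includes continuous functions of a Gaussian kernel matrix with unbounded covariates.

**Example A.3 (Two servers, but not one).** Two participants hold finite subsets of $\mathbb N$, such as lists of diagnosis codes. Let $f=1$ if the lists differ in exactly one element, and $f=0$ otherwise. The two facts we need about this function are known [Hambardzumyan et al., 2023], and we recall the proofs.

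Assign the elements of $\mathbb N$ independently and uniformly to $L\ge2$ bins. Each participant reports the parity of its count in each bin. If $f=1$, the reports differ in exactly one bin. If the lists are equal, so are the reports. Otherwise, fix the bins of all but two elements of the symmetric difference. Exactly one bin can end up odd only if one or three are odd at that point. The conditional probabilities are then at most $3/L$ and $6/L^2$, respectively. So $f$ has bounded randomized cost.

If $f$ had coordinates with unbiased sketches, it would be an affine function of one of them, and would itself have an unbiased sketch. Restrict both records to subsets of $\{1,\dots,m\}$. For fixed $\omega$, the matrix of the sketch is a linear combination of boundedly many rectangle indicators, with bounded coefficients. Its trace norm is therefore at most $C2^m$, with $C$ independent of $m$, and the same holds for its mean. But the matrix of $f$ has eigenvalues $m-2|I|$, for $I\subseteq\{1,\dots,m\}$, so its trace norm has order $2^m\sqrt m$. By Theorem 3.10(i), one server does not suffice.

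**Example A.4 (Comparison).** Let $f(x_1,x_2)=1\{x_1<x_2\}$ on $\mathbb N^2$. We use Grothendieck's double limit argument. Expanding over the finitely many message values shows that any real-valued sketch has $EF_x=\langle a(x_1),b(x_2)\rangle$, for bounded sequences $a,b$ in a Hilbert space. Along weakly convergent subsequences, the two iterated limits of this expression agree. Those of $f$ are $0$ and $1$. Hence $f$ is not sketchable, and its least defect is exactly $1/2$.

## Appendix B. Proof of Theorem 3.7

Obtaining an exact law by successive corrections is familiar from Bernoulli factories [Keane and O'Brien, 1994]. Here the corrections must also leave every $K-1$ streams with exactly the prescribed law.

**Notation.** A *history* of length $k$ is an element of $\mathcal H_k=\prod_{l\le k}\{0,1\}^l$. Write $u|_l$ for the first $l$ bits of $u$, and put
$$q_l(w\mid u)=(1-2^{-l})1\{w=u|_l\}+4^{-l},\qquad Q_k(h\mid u)=\prod_{l\le k}q_l(h_l\mid u).$$
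Under $\mu$, the history has the strictly positive law $\mu_k(h)=2^{-k}\sum_{u\in\{0,1\}^k}Q_k(h\mid u)$. Bold letters denote $K$-tuples, with one component for each server. The letter $J$ always denotes a set of $K-1$ servers. All norms are $\ell^1$ norms.

Let $\mathcal C_k(c)$ be the convex set of kernels $\gamma(\mathbf h\mid\mathbf u)$, from $(\{0,1\}^k)^K$ to $\mathcal H_k^K$, such that:

- every entry is at least $c$;
- for every $\mathbf u$ and $J$, the $J$-marginal of $\gamma(\cdot\mid\mathbf u)$ is $\prod_{j\in J}Q_k(h^j\mid u^j)$.

For a law $p$ on $\{0,1\}^k$, define
$$p\star\gamma=\sum_{\mathbf u}2^{-k(K-1)}\,p(u^1\oplus\dots\oplus u^K)\,\gamma(\cdot\mid\mathbf u).$$
This is the law obtained by drawing uniform additive shares of a sample from $p$ and applying $\gamma$. Any $K-1$ such shares are independent and uniform. Hence, for $\gamma\in\mathcal C_k(c)$,
$$\text{every }J\text{-marginal of }p\star\gamma\text{ is }\mu_k^{\otimes J}. \tag{B.1}$$

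We construct the joint history $\mathbf H_k$ as a sketch, one level at a time. Fix $x$ and $P$ satisfying the hypothesis of the theorem, and let $\Lambda_k$ be the law of $\mathbf H_k$ at $x$. We maintain
$$\Lambda_k=p_k\star\gamma_k\quad\text{for some }\gamma_k\in\mathcal C_k(c_k), \tag{B.2}$$
where $c_k>0$ depends only on $k$ and $K$. The kernel $\gamma_k$ may depend on $x$ and is used only in the analysis. For $k=0$ all the spaces are single points, and we take $c_0=1$.

**Construction of the next level.** Set
$$b=c_k4^{-K(k+1)},\qquad \eta=b/10,\qquad c_{k+1}=b/2,\qquad\epsilon_{k+1}=\eta^2/2.$$
For $\gamma\in\mathcal C_k(c_k)$, define
$$\gamma^+(\mathbf h,\mathbf w\mid\mathbf u)=\gamma\big(\mathbf h\,\big|\,\mathbf u|_k\big)\prod_{j=1}^Kq_{k+1}(w^j\mid u^j).$$
Then $\gamma^+\in\mathcal C_{k+1}(b)$. If $p$ is a law on $\{0,1\}^{k+1}$ and $\bar p$ is the law of its first $k$ bits, the $\mathbf h$-marginal of $p\star\gamma^+$ is $\bar p\star\gamma$. Also let
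$$\alpha(\mathbf w\mid\mathbf h)=\prod_{j=1}^K\frac{\mu_{k+1}(h^j,w^j)}{\mu_k(h^j)},$$
the kernel that continues each stream independently according to $\mu$. For a signed measure $\nu$, write $(\nu\otimes\alpha)(\mathbf h,\mathbf w)=\nu(\mathbf h)\alpha(\mathbf w\mid\mathbf h)$.

Choose $N$ with $(|\mathcal H_k|^K/N)^{1/2}\le\eta^2/2$. Take the actual history $\mathbf H_k$ and $N-1$ independent copies of that sketch on the same data. Let $\hat\Lambda$ be the empirical law of all $N$ histories, *including the actual one*. Independently, evaluate $\hat p=\hat p_{k+1}$.

The pair $(\hat\Lambda,\hat p)$ has finitely many possible values. For each value, ask whether there are a law $p$ on $\{0,1\}^{k+1}$ and a kernel $\gamma\in\mathcal C_k(c_k)$ with
$$\|p-\hat p\|\le\eta,\qquad\|\bar p\star\gamma-\hat\Lambda\|\le\eta. \tag{B.3}$$
If so, fix one such pair in advance and put
$$\hat\Lambda^+=p\star\gamma^++(\hat\Lambda-\bar p\star\gamma)\otimes\alpha. \tag{B.4}$$
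Otherwise put $\hat\Lambda^+=\hat\Lambda\otimes\alpha$.

The first term in (B.4) has entries at least $b$, and the second has entries of absolute value at most $\eta$. So in both cases $\hat\Lambda^+$ is a probability law with $\mathbf h$-marginal $\hat\Lambda$. Draw $\mathbf W_{k+1}$ from its conditional law given $\mathbf h=\mathbf H_k$, which is defined because $\hat\Lambda(\mathbf H_k)\ge1/N$. Set $\mathbf H_{k+1}=(\mathbf H_k,\mathbf W_{k+1})$. Only finitely many conditional laws occur, so the draw needs only finite-valued randomness. Thus $\mathbf H_{k+1}$ is a sketch.

**The marginals are exact.** By exchangeability, the conditional law of $\mathbf H_k$ given $(\hat\Lambda,\hat p)$ is $\hat\Lambda$. Therefore
$$\Lambda_{k+1}=E\hat\Lambda^+. \tag{B.5}$$
By (B.1), both $p\star\gamma^+$ and $(\bar p\star\gamma)\otimes\alpha$ have $J$-marginal $\mu_{k+1}^{\otimes J}$. Their contributions to the $J$-marginal of (B.4) cancel. So, however inaccurate the estimates are, $\hat\Lambda^+$ has the same $J$-marginal as $\hat\Lambda\otimes\alpha$. The latter is linear in $\hat\Lambda$, and $E\hat\Lambda=\Lambda_k$. It follows that
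$$\text{every }J\text{-marginal of }\Lambda_{k+1}\text{ is }\mu_{k+1}^{\otimes J}. \tag{B.6}$$

**The remaining error can be absorbed.** The Cauchy–Schwarz inequality gives $E\|\hat\Lambda-\Lambda_k\|\le\eta^2/2$. By Markov's inequality, the event
$$\mathcal G=\{\|\hat\Lambda-\Lambda_k\|\le\eta,\ \|\hat p-p_{k+1}\|\le\eta\}$$
has probability at least $1-\eta$. On $\mathcal G$, the pair $(p_{k+1},\gamma_k)$ satisfies (B.3), so (B.4) is used. The selected pair $(p,\gamma)$ has $\|p-p_{k+1}\|\le2\eta$, and hence
$$\|\hat\Lambda^+-p_{k+1}\star\gamma^+\|\le3\eta.$$

Let $\Gamma$ be the selected $\gamma^+$ on $\mathcal G$, and $\gamma_k^+$ elsewhere. By convexity, $E\Gamma\in\mathcal C_{k+1}(b)$. Put
$$\Delta=\Lambda_{k+1}-p_{k+1}\star E\Gamma.$$
By (B.5), $\|\Delta\|\le3\eta+2\eta=b/2$. By (B.1) and (B.6), every $J$-marginal of $\Delta$ vanishes. Thus
$$\gamma_{k+1}(\cdot\mid\mathbf u)=(E\Gamma)(\cdot\mid\mathbf u)+\Delta$$
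belongs to $\mathcal C_{k+1}(b/2)$, and $p_{k+1}\star\gamma_{k+1}=\Lambda_{k+1}$. This proves (B.2) at level $k+1$.

**Passage to the limit.** By (B.1) and (B.2), the streams in $J$ have joint law $\mu^{\otimes J}$. Since $K\ge2$, each stream has law $\mu$ and converges almost surely.

Use (B.2) to represent $\Lambda_k$ by drawing shares $\mathbf u$ of a sample from $p_k$, and then drawing $\mathbf h$ from $\gamma_k(\cdot\mid\mathbf u)$. Given $\mathbf u$, the law of $(h^j)_{j\in J}$ depends only on $(u^j)_{j\in J}$. These histories are therefore independent of $\bigoplus_ju^j$. Also, the last symbol of each $h^j$ equals $u^j$ with probability at least $1-2^{-k}$. Consequently, for $m\le k$, the law of
$$\Big((W^j_1,\dots,W^j_m)_{j\in J},\ (W^1_k\oplus\dots\oplus W^K_k)|_m\Big)$$
is within total variation distance $K2^{-k}$ of $\mu_m^{\otimes J}\otimes p_m$.

Fix $m$ and let $k\to\infty$. The second component converges almost surely to $Z|_m$, so the limiting pair has exactly this product law. Since $m$ is arbitrary, $((W^j)_{j\in J},Z)$ has law $\mu^{\otimes J}\otimes P$. □

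## Appendix C. Proof of Theorem 3.10

**Necessity.** In a strong obfuscating procedure, each cylinder probability $\Pr(V_j\in C)=S_j(f(x))(C)$ is a Borel function of $f(x)$. The probability of any fixed Borel set of views is a Borel function of the cylinder probabilities, by the monotone class theorem. Apply this to the events $\{Y\in A\}$, for $A$ in a countable family that generates the Borel sets of $\mathcal Y$. Their probabilities are $1\{f(x)\in A\}$. Hence the cylinder probabilities of $V_K$ are coordinates of $f$.

With one server, the view consists of round-zero bits. Cylinder indicators are then sketches, which proves necessity in (i). For a blind procedure, these coordinates are sketchable by the proof of Theorem 3.8, which gives (ii).

For (iii), let stage $t$ consist of the cylinder probabilities of all the servers' views through round $t$. Stage zero has unbiased sketches. For $t\ge1$, the earlier stages determine the law $Q_j$ of each view before round $t$. Given a cylinder at stage $t$, select the first tuple in the list of Lemma 3.6 for which all $Q_j(B_j)\le\eta$. This is a Borel rule, and the selected sketch has bias at most $K\eta$. Averaging $N$ copies gives mean error at most $K\eta+N^{-1/2}$. All these averages form a countable list.

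**Sufficiency in (i).** Suppose $g_l(x)=EF_x$ with $|F|\le C_l$, where $C_l>0$. A bit drawn with success probability $(1+F_x/C_l)/2$ is a sketch with mean $(1+g_l(x)/C_l)/2$. Deliver infinitely many independent copies for each $l$, using a key shared by the participants. The law of the view depends only on $f(x)$, and the strong law recovers all the coordinates.

**Sufficiency in (ii).** The cylinder probabilities of the coin encoding are polynomials in finitely many $g_l$. Apply Lemma 3.4 and Theorem 3.8.

**Sufficiency in (iii).** We use two servers, Step 1, and independent parts of the key for different stages. At each stage, the target law $P$ is the coin encoding of that stage's coordinates. The law $p_k$ is a Lipschitz function of finitely many of them. Therefore the earlier stages select, by a Borel rule, a sketch $\hat p_k$ of accuracy $\epsilon_k$ from a countable list.

The participants do not know the selections, so they prepare for all of them. The finite sequences of possible selections form a countable tree. At each node of depth $k$, define $(W^1_k,W^2_k)$ by Theorem 3.7, extending the history at its parent. The participants compute the messages that would deliver $W^j_k$ to server $j$. They split each message into two uniform $\oplus$-shares, independently, and send one share to each server.

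The servers process the stages in order. Knowing the earlier coordinates, they determine the selected branch. Along that branch only, each gives the other its shares of the messages intended for the other. They then exchange the limits of their streams. Both obtain the coin encoding, and hence the coordinates of this stage. The collector recovers $f(x)$ from all the coordinates.

For fixed $x$, the selected branches are almost surely nonrandom and are Borel functions of $f(x)$. So Theorem 3.7 applies at every stage. To simulate a server's view of a stage from $f(x)$, draw the coin encoding $Z$ and an independent stream $W\sim\mu$, and simulate the messages delivering $W$. The shares initially held by the server are uniform and independent of these. The shares it later receives are determined by its own shares and those messages, and the other server's limit is $Z\oplus\lim W$. The procedure is therefore strong obfuscating. □

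## Appendix D. Proof of Proposition 3.12

Apply Lemma 3.6 to $T=Y$, with $Q_j=\sum_yS_j(y)$ and $\eta=1/(8K|\mathcal Y|)$. Fix a participant $i$. The resulting sketch depends on $x_i$ only through finitely many bits of that participant's messages. Write these bits as $s_i(x_i,R_i)$, and let $L$ be their number of possible values.

For $a\in\mathcal X_i$ and each $y$, choose one data set with $x_i=a$ and $f(x)=y$, if there is one. Let $e_a(R_i)$ be the sum of $\Pr(V_j\in B_j\mid R_i)$ over these data sets and all servers $j$. Then $Ee_a\le1/8$. By the hypothesis and (3.1), every $x$ with $x_i=a$ satisfies
$$\Pr(F_x\ne f(x)\mid R_i)\le e_a(R_i)\quad\text{almost surely}. \tag{D.1}$$

Suppose that $2L$ records $a$ give pairwise different functions $f(a,\cdot)$ of the remaining records. For each pair, choose values of the remaining records that distinguish it. Since $\Pr(e_a\ge1/2)\le1/4$, with positive probability more than $L$ of the records have $e_a(R_i)<1/2$. Fix such a value of $R_i$ at which (D.1) holds for all the finitely many distinguishing data sets.

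Two of these records have the same $s_i$. On their two distinguishing data sets, the sketch has the same conditional law. By (D.1), this law gives probability greater than $1/2$ to each of two different values, which is impossible. Thus there are fewer than $2L$ distinct functions $f(a,\cdot)$. Partitioning each $\mathcal X_i$ according to these functions proves the proposition. □
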